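# Sample Complexity of Bayesian Quality Measures for Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian and minimum description length (MDL) measures for belief networks agree on infinite databases. In this paper it is shown that the database sizes they require are almost exponentially far apart. Take any distribution of fair binary variables in which no variable can be predicted from the others with odds above five to one. Then $O(N)$ independent noise variables can be added so that, in the most probable network for a sample of $N$ cases, all but $O(\log N)$ of the original variables have only noise variables as parents. This holds for the measure of Cooper and Herskovits and for BDeu. Consequently, these measures need a number of cases linear in the number $n$ of variables to learn a sparse network, however its probabilities are estimated. The bound is tight up to a logarithm, whereas $O(\log n\,(\log\log n)^3)$ cases suffice for the MDL measure. The strength of the structure prior that closes the gap is also determined.

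**Keywords:** Bayesian belief networks, learning, sample complexity, Bayesian measure, BDeu, minimum description length.

## 1 Introduction

A belief network is commonly learned from a database by maximizing a quality measure over network structures and then estimating the probability tables. The usual measures are the Bayesian measure of [Cooper and Herskovits, 1992], its variant BDeu [Buntine, 1991; Heckerman et al., 1995], and the MDL measure. For a fixed positive distribution they behave alike as the database grows. A choice between them must therefore rest on finite databases.

This question was raised in [Bouckaert, 1994]. Bouckaert showed that on $N$ cases the MDL measure selects at most about $\log N$ parents per variable, and he constructed a database on which the Bayesian measure selects $N/2$. In his experiments the Bayesian measure also gave worse distributions, which he attributed to its sensitivity to coincidences in the data. His database was built by hand, however. It does not tell whether such harm can occur on a random sample, or how many cases are needed to prevent it.

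Several later results are related. The sample complexity of MDL was bounded in [Friedman and Yakhini, 1996], with constants exponential in the number of variables. Nearly optimal learners are known when a bound on the parent-sets is supplied [Bhattacharyya et al., 2024]. In binary regression and Markov order estimation, Bayesian methods can prefer very large models when the data are fair coin flips [Diaconis and Freedman, 1993; Csiszár and Shields, 2000]; there, no true dependence exists that could be lost. Anomalies of BDeu are analyzed in [Steck and Jaakkola, 2002; Suzuki, 2016]. Uniform priors over models do not correct for multiple comparisons [Scott and Berger, 2010], and experiments favor sparse priors over structures [Scutari, 2017; Eggeling et al., 2019]. We know of no earlier result that separates the Bayesian and MDL measures by the growth of their sample complexity in the number of variables.

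Section 2 fixes notation. In Section 3, we show that coincidences can displace nearly all true arcs. Section 4 gives the resulting database sizes, and Section 5 treats priors over structures. Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

Let $U$ be a set of $n$ binary variables. A *network structure* $B_S$ is a directed acyclic graph on $U$, in which variable $v$ has *parent-set* $\pi_v$. It is an *I-map* of a distribution $P$ if $P(U)=\prod_v P(v|\pi_v)$. We call $P$ *$d$-sparse* if it has an I-map with at most $d$ parents per variable. An ordering of $U$ is *correct* if such an I-map obeys it, that is, all its arcs point forward.

A *database* $D$ consists of $N\ge2$ independent cases from $P$. We write $\log$ for the binary logarithm, $\ln$ for the natural one, $H$ for entropy, and $h$ for the binary entropy function. *With high probability* means with probability tending to one as $n\to\infty$.

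A parent-set $\pi$ of $v$ partitions the cases into nonempty *cells*, one for each instantiation of $\pi$ that occurs. In a cell, $s_0$ and $s_1$ count the two values of $v$, and $s=s_0+s_1$. The *direct estimate* of $P(v=1|\pi)$ is

$$\hat q=\frac{s_1+1}{s+2},\tag{1}$$

which is $1/2$ for instantiations that do not occur.

The *divergence* of a learned distribution $\hat P$ is $\operatorname{div}(P,\hat P)=\sum_U P(U)\log (P(U)/\hat P(U))$. Its minimum over all probability tables for $B_S$ is attained by the true conditional probabilities, and equals

$$\Delta(P,B_S)=\sum_v H(v|\pi_v)-H(P).\tag{2}$$

## 3 Quality Measures

We express each measure as a nonnegative cost $\sum_v\operatorname{cost}(v,\pi_v)$, so that the highest quality is the lowest cost. For $a>0$, let $t$ have the Beta$(a,a)$ distribution, and put

$$\ell_a(s_0,s_1)=-\log \mathbb E\,[t^{s_1}(1-t)^{s_0}],\qquad L_a(v,\pi)=\sum_{\text{cells}}\ell_a(s_0,s_1).$$

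- The *BD measure* has $\operatorname{cost}(v,\pi)=L_a(v,\pi)+|\pi|\log(1/\kappa)$, where $0<\kappa\le1$ is a prior factor per arc. For $a=\kappa=1$ it is the measure of Cooper and Herskovits with a uniform prior over structures.
- The *BDeu measure* has $\operatorname{cost}(v,\pi)=L_a(v,\pi)$ with $a=\alpha2^{-|\pi|-1}$, where $\alpha>0$.
- The *MDL measure* has $\operatorname{cost}(v,\pi)=\sum_{\text{cells}}s\,h(s_1/s)+2^{|\pi|-1}\log N$.

A *Bayesian measure* is a BD measure with fixed $a$ and $\kappa$, or a BDeu measure with fixed $\alpha$. A structure is *optimal* if it has least cost among all structures or, when an ordering is given, among those that obey it. No limit is placed on the size of parent-sets.

### 3.1 Properties of the Bayesian Measures

Let $0<\eta\le1/2$. A distribution $Q$ over a set of variables $V$ is *$\eta$-moderate* if every variable, given all the others, takes each value with probability at least $\eta$. A set $Z\subseteq V$ is *$\omega$-spread* if none of its instantiations has probability above $\omega$. Put

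$$\omega_\eta=r\ln(e/r),\qquad r=\eta/(1-\eta).$$

Given $\lambda>0$ and an integer $M\le N$, we *pad* $Q$ with a switch variable $x_0$ and a set $W$ of $F=\lceil\lambda^{10}e^\lambda M\rceil$ noise variables. The switch is 1 with probability $M/N$. If it is 0, all variables are 0. If it is 1, then $V$ has distribution $Q$, and each noise variable is 1 with odds $\lambda/M$, independently of everything else. The main case is $M=N$, in which the switch is left out.

**Theorem 3.1** *Let a Bayesian measure, $\eta$, and $0<\omega<\omega_\eta$ be fixed. Let $\lambda$ be a sufficiently large constant. Let $P$ be a distribution over $n$ variables obtained by padding any $\eta$-moderate distribution over $V$, where $\log^3n\le M\le N$ and $\log N=o(M)$. Then, with high probability, every optimal structure has at most $O(\log N)$ variables $v\in V$ for which $\pi_v\cap V$ is $\omega$-spread. If an ordering is given in which $V$ comes last, there are no such variables.*

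The proof is in Appendix B. To read the theorem, note that $\omega_{1/6}>0.52$. Suppose that $Q$ is $1/6$-moderate and that each variable is marginally fair. Every nonempty subset of $V$ is then $1/2$-spread. So, whatever the dependencies in $Q$, all but $O(\log N)$ variables of $V$ have *no parent in $V$ at all*.

For example, $V$ may consist of independent pairs of fair variables that agree in five cases out of six. The most probable network then joins only $O(\log N)$ of the pairs. Dependencies with arbitrarily little noise can be lost as well. Let a variable be the parity of $d$ independent fair parents, flipped with probability $\eta$. Its true parent-set is $2^{-d}$-spread, so the theorem applies once $2^{-d}<\omega_\eta$.

The mechanism is a random counterpart of Bouckaert's database. For each $v$, about $M/\lambda$ noise variables happen to tile the cases with $v=1$ almost exactly. Since the Bayesian measures charge only for instantiations that occur, this parent-set costs $O(M\log\lambda/\lambda)$ bits, far less than the true one. This alone would not remove true arcs, because true parents might make a tiling easier to find. The main part of the proof shows that, at the chosen density of noise variables, every cheap parent-set containing a spread set needs a constant factor more cells.

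## 4 Learning Distributions

By (2), missing arcs give a lower bound on the divergence.

**Theorem 4.1** *For every Bayesian measure there is a constant $c>0$ with the following property. Let $\log^3n\le N=2^{o(n)}$. Then there is a 2-sparse distribution $P$ over $n$ variables such that, with high probability, every optimal structure satisfies*

$$\Delta(P,B_S)\ge\frac n7\,\min\Big(1,\frac{cn}N\Big).$$

*This holds without an ordering, and also with a suitable correct ordering. For $N\le cn$, the distribution is positive and has an I-map consisting of disjoint arcs.*

The proof is in Appendix C. The bound applies to every way of filling in the tables. In particular, it applies to smoothing over subsets of the selected parent-sets, the method of Buntine studied in [Bouckaert, 1994]. The next theorem shows that the bound is nearly tight and that the MDL measure escapes it.

**Theorem 4.2** *Let $d$ be fixed and let $P$ be $d$-sparse. Let either no ordering or a correct ordering be given. Then, with probability $1-O(1/n)$, every optimal structure with the direct estimates (1) has divergence per variable $\operatorname{div}(P,\hat P)/n$ at most*

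1. *$O\big((n+\log N)\log N/N\big)$ for a Bayesian measure;*
2. *$O\big(\sqrt{\log n\,\log^3N/N}\big)$ for the MDL measure;*
3. *$O(\log n\,\log^2N/N)$ for the MDL measure when the ordering is given.*

*The constants depend only on $d$ and the measure.*

This proof is also in Appendix C. It adapts the method of [Barron and Cover, 1991] and does not require $P$ to be positive. Table 1 summarizes the two theorems.

| Measure | Ordering | Cases needed |
|---|---|---|
| Bayesian | none or correct | $\Omega(n)$ and $O(n\log n)$ |
| MDL | none | $O(\log n\,(\log\log n)^3)$ |
| MDL | correct | $O(\log n\,(\log\log n)^2)$ |

Table 1: Worst-case database size for a small fixed divergence per variable.

Consider again the independent pairs, with $\log^3n\le N\le cn$. Each pair left unjoined adds a constant to $\Delta$. So, on the same databases on which the Bayesian measures join $O(\log N)$ pairs, the MDL measure joins all but $o(n)$.

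The total divergence is also determined up to a logarithm. For $n\le N=2^{o(n)}$, its worst case under a Bayesian measure lies between orders $n^2/N$ and $n^2\log N/N$. With a correct ordering, the MDL measure attains $n/N$ up to logarithms.

## 5 Priors over Network Structures

Theorem 4.1 shows that no fixed prior factor per arc repairs the BD measure. We now let the factor depend on $n$.

**Theorem 5.1** *Let the BD measure be used with fixed $a$ and with $\kappa=n^{-\beta}$, where $0<\beta\le1$. Let the tables be given by (1).*

1. *Let $d$ be fixed, let $P$ be $d$-sparse, and let a correct ordering be given. Then, with probability $1-O(1/n)$, every optimal structure has divergence per variable $O\big((n^{1-\beta}+\log(nN))\log n\log N/N\big)$.*
2. *Let $N=\lfloor n^\sigma\rfloor$ with $0<\sigma<1-\beta$. Then there are a distribution of independent variables and an ordering for which, with high probability, every optimal structure has divergence per variable $\Omega(1)$.*

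The proof is in Appendix D. The theorem says that the required database size is $n^{1-\beta+o(1)}$. Among these priors, only a charge of a full $\log n$ bits per arc gives a polylogarithmic size. The MDL measure achieves such a size with a uniform prior.

## 6 Conclusion

We have determined, up to a logarithm, the worst-case database size that the standard Bayesian measures need to learn a sparse belief network. It is linear in the number of variables, against nearly logarithmic for the MDL measure. This confirms in a worst-case sense the sensitivity to coincidences that Bouckaert suspected. The effect goes beyond superfluous arcs: true arcs disappear, so smoothing cannot undo it.

The results have limits. The bad distributions depend on $N$, and the constant $c$ supplied by the proof is extremely small. The lower bounds concern exact optimization without a limit on parent-sets. They do not cover the greedy algorithms K2 and B, which may insert a strong true arc before meeting a competing tiling. Whether greedy search thereby needs fewer cases than exact search remains open.

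## Appendix A: The Cost of a Cell

**Lemma A.1** *Let $s\ge1$ and $0<a\le a_0$, where $a_0$ is a constant.*

1. *$\ell_a$ is nondecreasing in both arguments.*
2. *$\ell_a(s_0,s_1)\ge s\,h(s_1/s)\ge2\min(s_0,s_1)$, and $\ell_a(s_0,s_1)\ge\ell_a(0,s)\ge1$.*
3. *$\ell_a(0,s)\le1+a\log(es)$. For fixed $a$, $\ell_a(0,s)=a\log s+O(1)$.*
4. *If $s_0,s_1\ge1$, then $\ell_a(s_0,s_1)\ge\log(1/a)$.*
5. *$\ell_a(s_0,s_1)\le s\,h(s_1/s)+\log(1/a)+O(\log 2s)$.*

**Proof.** Item 1 is immediate. For item 2, first maximize $t^{s_1}(1-t)^{s_0}$ over $t$. Then use $t^{s_1}(1-t)^{s_0}\le\frac{s_1}st^s+\frac{s_0}s(1-t)^s$ and the symmetry of the prior.

In rising factorials, $2^{-\ell_a}=a^{(s_0)}a^{(s_1)}/(2a)^{(s)}$. Hence

$$\ell_a(0,s)=1+\sum_{j=1}^{s-1}\log\Big(1+\frac a{j+a}\Big),\qquad \ell_a(1,1)=\log\frac{4a+2}a.$$

This gives items 3 and 4, and item 5 when $s_0s_1=0$. Otherwise, item 5 follows from $a^{(j)}\ge a(j-1)!$, from $(2a)^{(s)}\le2a(s-1)!\,(es)^{2a}$, and from $\binom s{s_1}\le2^{s\,h(s_1/s)}$. ∎

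## Appendix B: Proof of Theorem 3.1

Call a case *live* if $x_0=1$; without a switch, all cases are live. With high probability there are $(1+o(1))M$ live cases. We condition on the switch values and from now on let $M$ be the actual number of live cases. The odds $\theta$ of a noise variable then satisfy

$$\theta=\frac{\lambda+o(1)}M,\qquad \mu:=F(1+\theta)^{-M}=(1+o(1))\lambda^{10}M.$$

The *support* of $w\in W$ is the set of cases with $w=1$. It equals a given set of $m$ live cases with probability $\theta^m\mu/F$.

In this appendix, $o(\cdot)$ refers to $n\to\infty$ with $\lambda$ fixed. Constants in $O(\cdot)$ do not depend on $\lambda$ unless a subscript says so.

Moderation persists when we condition on fewer variables. So an instantiation of $t$ variables of $V$ has probability between $\eta^t$ and $(1-\eta)^t$. Put $\Lambda=\log\lambda$ and $t_0=\lceil\Lambda^4\rceil$. With high probability:

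**(R1)** Every instantiation of at most $t_0$ variables of $V$ has a frequency among the live cases within $M^{-1/4}$ of its probability under $Q$.

Indeed, by Hoeffding's inequality this fails with probability at most $2(2n)^{t_0}e^{-2\sqrt M}=o(1)$.

### B.1 Parent-sets of noise variables are cheap

**Lemma B.1** *With high probability, every $v\in V$ has a parent-set within $W\cup\{x_0\}$ of cost at most $(a\Lambda+O(1))M/\lambda$ for BD, and at most $(2+O(1/\lambda))M/\lambda$ for BDeu.*

**Proof.** We combine a second moment bound with concentration, as in [Frieze, 1990]. Condition on values of $V$ satisfying (R1), and fix $v$. Let $m=\lfloor\lambda Q(v=1)\rfloor$. Choose $km$ cases with $v=1$, with $k$ as large as possible. Then

$$\theta k\ge1-o(1),\qquad k\le(1+O(1/\lambda))M/\lambda.$$

Extend $W$ to an infinite independent sequence and use its first $F'$ members, where $F'$ is Poisson with mean $F/2$. We have $F'\le F$ except with probability $e^{-\Omega(M)}$. Form a hypergraph on the chosen cases, whose edges are the $m$-subsets that occur as supports. These edges are present independently, with probability

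$$q=1-e^{-\mu\theta^m/2}\ge\mu\theta^m/3.$$

There are $\Phi_j=(jm)!/(j!\,m!^j)$ partitions of $jm$ points into $m$-sets. A falling factorial of $x$ with $i$ factors is at least $(x/e)^i$, and $m!\le em(m/e)^m$. Therefore, for $j\le k$,

$$\frac{q^j\Phi_k}{\Phi_{k-j}}\ge\Big(\frac{q\,(km/e)^m}{k\,m!}\Big)^j\ge\Big(\frac{\mu(\theta k)^m}{3e\,km}\Big)^j\ge\lambda^{9j}.$$

Let $X$ count the perfect matchings of the hypergraph. Summing over the edges that two matchings share gives

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_{j=0}^k\binom kj\frac{\Phi_{k-j}}{q^j\Phi_k}\le(1+\lambda^{-9})^k.$$

So the size $\nu$ of a largest matching equals $k$ with probability at least $\exp(-M\lambda^{-9})$.

Group the possible edges by their first case. There are at most $M$ independent groups, and changing one group changes $\nu$ by at most one. The bounded differences inequality [McDiarmid, 1989] then bounds each of $\Pr(\nu-\mathbb E\nu\ge x)$ and $\Pr(\mathbb E\nu-\nu\ge x)$ by $e^{-2x^2/M}$. The first bound forces $\mathbb E\nu\ge k-M\lambda^{-9/2}$. The second then gives $\nu\ge k-M\lambda^{-4}$, except with probability $o(1/n)$.

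Take as parents $x_0$ and the $\nu$ noise variables of a largest matching. There are at most three kinds of cells:

- $\nu$ cells of size $m$, in which $v=1$;
- one cell of the remaining live cases, of which at most $M/\lambda^3$ have $v=1$;
- one cell of the cases that are not live, in which $v=0$.

By Lemma A.1, the last cell costs $O(\log N)=o(M)$, and the middle one costs at most $\log(1/a)+O(M/\lambda^2)$. For BD, each of the first $\nu$ cells together with its arc costs at most $a\Lambda+O(1)$. For BDeu, each costs $1+o(1)$, and $\log(1/a)=\nu+O(1)$. The bounds follow from $\nu\le k$ and a union bound over $v$. ∎

### B.2 Parent-sets containing a spread set are expensive

Fix $\gamma\in(0,1]$ with $(1+2\gamma)\omega\le\omega_\eta$.

**Lemma B.2** *With high probability, every $v\in V$ and every parent-set $\pi$ with $\omega$-spread $\pi\cap V$ have cost at least $(1+\gamma/2)a\Lambda M/\lambda$ for BD, and at least $(2+\gamma)M/\lambda$ for BDeu.*

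**Proof.** By Lemma A.1(1), we may discard the cases that are not live. Put

$$\delta=\Lambda^2/\lambda,\qquad s_*=\lceil\lambda/\Lambda^3\rceil,\qquad\varepsilon=2/\Lambda.$$

Let $t_1=O(\log M)$ be the least integer with $(1-\eta)^{t_1}\le M^{-2}$. Note that $n^{t_1+1}=2^{o(M)}$. For large $\lambda$, the following five statements hold with high probability.

**(R2)** Every instantiation of at most $t_0$ variables of $V$ occurs in a case in which all noise variables are 0.

Each case qualifies with probability at least $\eta^{t_0}e^{-\theta F}$, which is bounded away from zero. A union bound applies.

**(R3)** No two supports share three cases.

The failure probability is at most $F^2M^3\theta^6=o(1)$.

**(R4)** Any $t_1$ variables of $V$ divide the cases into more than $M/2$ cells.

Given the earlier cases, a case repeats an earlier instantiation with probability at most $1/M$. So the failure probability is at most $n^{t_1}2^MM^{-M/2}$.

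**(R5)** Let $v\in V$, and let $Z\subseteq V\setminus\{v\}$ have fewer than $t_1$ variables and at most $\delta M$ cells. Then every function of $Z$ differs from $v$ in more than $2\varepsilon M$ cases.

Condition on $V\setminus\{v\}$, and sum over functions and sets of differing cases. Over all $v$ and $Z$, the failure probability is at most $2^{o(M)}2^{(\delta+h(2\varepsilon))M}(1-\eta)^{(1-2\varepsilon)M}$.

**(R6)** Let $Z_0\subseteq V$ have $t_0$ variables. Call a set of $s_*$ cases a *block* if it lies in one support and $Z_0$ is constant on it. Then there are no $j=\lceil\varepsilon M/(2s_*)\rceil$ disjoint blocks.

The expected number of blocks is at most $F(2\lambda)^{s_*}(1-\eta)^{t_0(s_*-1)}\le Fe^{-2\lambda}$. Disjoint sets of cases are independent. So the failure probability is at most $n^{t_0}(eFe^{-2\lambda}/j)^j\le n^{t_0}2^{-j}$.

Assume (R1)–(R6). Take $v$ and $\pi$ as in the lemma, and put $Z=\pi\cap V$. We may suppose that the cost is at most $\delta M$, since otherwise both bounds hold for large $\lambda$.

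By Lemma A.1(2), there are at most $\delta M$ cells, and at most $\delta M$ cases disagree with the majority value of $v$ in their cell (ties are broken arbitrarily). Call a cell *large* if it has at least $s_*$ cases. Let $E$ consist of the disagreeing cases and the cases outside large cells. Then $|E|\le\delta M+M/\Lambda\le\varepsilon M$.

By (R3), at most one noise variable of $\pi$ equals 1 in a large cell. If one does, we call the large cell *marked* by that variable. Let $K$ be the number of marked cells.

*Step 1: $|Z|<t_0$.* By (R4), $|Z|<t_1$. Suppose that $Z$ contains a set $Z_0$ of size $t_0$. A marked cell of size $s$ contains at least $s/(2s_*)$ disjoint blocks. By (R6), the marked cells thus hold at most $\varepsilon M$ cases. Outside these cases and $E$, all noise variables of $\pi$ are 0, so $v$ is a function of $Z$ there. This contradicts (R5).

*Step 2: $K>(1+\gamma)M/\lambda$.* For any $v$ and any $\omega$-spread $Z\subseteq V\setminus\{v\}$ with $|Z|<t_0$, define a *pattern* to consist of:

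- a set $E$ of at most $\varepsilon M$ cases;
- a default value $b(g)$ for each instantiation $g$ of $Z$;
- a set $\Gamma$ of at most $(1+\gamma)M/\lambda$ triples $(g,w,y)$, with $w\in W$ and $y\in\{0,1\}$.

Let $S$ be the set of noise variables that appear in $\Gamma$, and let $k=|S|\le2M/\lambda$. The pattern *occurs* if each case outside $E$, with $Z=g$ and $v=y$ say, satisfies one of two conditions. Either all of $S$ is 0 and $y=b(g)$, or exactly one $w\in S$ is 1 and $(g,w,y)\in\Gamma$.

If $K\le(1+\gamma)M/\lambda$, then the large cells and their majority values yield a pattern that occurs. It therefore suffices to show that, with high probability, no pattern occurs.

For this calculation, condition only on values of $V$ satisfying (R1). Let $K_{gy}$ count the triples with first entry $g$ and last entry $y$. The noise is independent across cases, so a pattern occurs with probability exactly

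$$\prod_{i\notin E}(1+\theta)^{-k}\big(\theta K_{g_iy_i}+\mathbf 1[y_i=b(g_i)]\big),$$

where $g_i$ and $y_i$ are the values of $Z$ and $v$ in case $i$.

Put $u_{gy}=\theta K_{gy}+\varepsilon$. Replacing $\theta K_{gy}$ by $u_{gy}$ increases the product and makes each bracket at least $\varepsilon$. We may then extend the product to all cases at the price of a factor $\varepsilon^{-|E|}(1+\theta)^{k|E|}\le(e^3/\varepsilon)^{\varepsilon M}$. By (R1), the probability is at most

$$\Big(\frac\mu F\Big)^k\Big(\frac{e^3}\varepsilon\Big)^{\varepsilon M}e^{M(\Psi+o(1))},\qquad\Psi=\sum_{g,y}Q(g,y)\ln\big(u_{gy}+\mathbf 1[y=b(g)]\big).\tag{3}$$

For $q\in[\eta,1-\eta]$ and $u,u'>0$, we have

$$q\ln u+(1-q)\ln(1+u')\le q\ln\frac q{e(1-\eta)}+(1-\eta)(u+u')\le(1-\eta)(u+u'-\omega_\eta).$$

The first inequality comes from maximizing $q\ln u-(1-\eta)u$ over $u$, and from $\ln(1+u')\le u'$. The second holds because the term in $q$ is largest at $q=\eta$.

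Apply this for each $g$, with $q=Q(v\ne b(g)\mid g)$. Since $Q(g)\le\omega$, we get

$$\Psi\le(1-\eta)(\omega\theta|\Gamma|+2\varepsilon-\omega_\eta)\le(1-\eta)(2\varepsilon-\gamma\omega)+o(1).$$

It remains to count patterns. There are $2^{o(M)}$ choices of $v$, $Z$, $b$ and $k$, and at most $2^{h(\varepsilon)M}$ choices of $E$. There are at most $F^k/k!$ choices of $S$. Together with the first factor of (3), these contribute

$$\mu^k/k!\le\Big(\frac{e\mu\lambda}{2M}\Big)^{2M/\lambda}=e^{O(M\Lambda/\lambda)}.$$

Given $S$, there are at most $(2e\,2^{t_0})^{2M/\lambda}=e^{O(M\Lambda^4/\lambda)}$ choices of $\Gamma$. So some pattern occurs with probability at most

$$\exp\Big(-M\big[(1-\eta)\gamma\omega-O(\varepsilon\ln(1/\varepsilon)+\Lambda^4/\lambda)-o(1)\big]\Big).$$

This tends to zero when $\lambda$ is large enough.

*Step 3: the cost.* For BD, each marked cell costs at least $\ell_a(0,s_*)=a(\Lambda-3\log\Lambda)+O(1)$. Step 2 now gives the claim.

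For BDeu, each marked cell costs at least 1. Let $G=2^{|Z|}$. By Step 1 and (R2), there are also $G$ cells in which all noise variables of $\pi$ are 0, and each contains both values of $v$. By Lemma A.1(4), each of these costs at least $|\pi|-\log\alpha$. Since $K\le G|\pi|$, the total cost is at least $2K-G\log\alpha=2K-o(M)$. Again Step 2 gives the claim. ∎

### B.3 The optimal structure

Let $T$ be the set of $v\in V$ for which $\pi_v\cap V$ is $\omega$-spread in an optimal structure. By the two lemmas, giving any $v\in T$ its parent-set from Lemma B.1 saves at least $\gamma M/(2\lambda)$ bits. If an ordering with $V$ last is given, this change is allowed, so $T$ is empty.

Without an ordering, make the change for all $v\in T$. In addition, give $x_0$ no parents and give each noise variable the parent-set $\{x_0\}$, or no parents if there is no switch. The result is acyclic, since no arc leaves $V$ and no arc within $V$ is new.

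By Lemma A.1(5), the new cost of $x_0$ is $O(M\log N)$. That of a noise variable with a support of size $j$ is $O((j+1)\log N)$. With high probability the supports have total size $O_\lambda(M)$. The old costs of these variables were nonnegative, so optimality implies

$$|T|\,\frac{\gamma M}{2\lambda}\le O_\lambda(M\log N).$$

Hence $|T|=O_\lambda(\log N)$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4.1

Apply Theorem 3.1 with $\eta=1/6$, $\omega=1/2$ and $M=\min(N,\lceil cn\rceil)$. Choose $c$ so small that $F+1\le n/10$. Divide the remaining variables $V$ into independent pairs of fair variables that agree with probability $5/6$. A variable left over is fair and independent. An I-map has one arc within each pair and arcs from $x_0$ to all other variables. It obeys an ordering with $V$ last.

Put $\varphi=M/N$, and let $H_W$ be the entropy of $W$ given $x_0=1$. Then $H(P)=h(\varphi)+\varphi(H(Q)+H_W)$.

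For each variable $v\ne x_0$ we have $H(v|\pi_v)\ge\varphi H(v|\pi_v,x_0=1)$. So the noise variables contribute at least $\varphi H_W$ to the sum in (2). All but $O(\log N)$ variables of $V$ have no parent in $V$, and each of these contributes at least $\varphi$. Since $h(\varphi)\le\varphi\log(eN)$,

$$\Delta(P,B_S)\ge\varphi\big(|V|-H(Q)-O(\log N)\big).$$

Finally, $|V|-H(Q)\ge(0.45n-1)(1-h(1/6))>0.15n$ for large $n$, and $\log N=o(n)$. ∎

### C.2 Cost controls divergence

For $\pi\subseteq A\subseteq U\setminus\{v\}$, define

$$L^*(v,A)=-\sum_{i=1}^N\log P(v_i|A_i),\qquad\operatorname{loss}(v,A,\pi)=\sum_UP(U)\log\frac{P(v|A)}{\hat P(v|\pi)}.$$

Here $i$ indexes the cases and $\hat P$ is given by (1). The next lemma uses the familiar link between code length and cumulative prediction error; see [Yang and Barron, 1999].

**Lemma C.1** *Let $0<a\le a_0$, $1/2\le\rho<1$ and $x>0$. Put $R=L_a(v,\pi)-L^*(v,A)$. Then, with probability at least $1-e2^{-x}$,*

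$$\operatorname{loss}(v,A,\pi)\le\frac{C\log N}{(1-\rho)N}\,(\rho R+x),$$

*where $C$ depends only on $a_0$.*

**Proof.** Let $\operatorname{He}(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}$ be the squared Hellinger distance. It is convex in $q$, its square root is a metric, and

$$\frac{(p-q)^2}2\le\operatorname{He}(p,q)\le\frac{(p-q)^2}{2q(1-q)}.\tag{4}$$

For a table $q$, let $J(q)$ be the mean under $P$ of $\operatorname{He}(P(v=1|A),q(\pi))$.

Let $q_i$ be the table of posterior means after $i$ cases under the Beta$(a,a)$ prior. Then $2^{-R}=\prod_iX_i$, where $X_i=q_{i-1}(v_i|\pi_i)/P(v_i|A_i)$. Given the earlier cases, $\mathbb EX_i\le1$ and $\mathbb E\sqrt{X_i}=1-J(q_{i-1})$. Hölder's inequality gives $\mathbb EX_i^\rho\le\exp(-2(1-\rho)J(q_{i-1}))$. Iterating, and using $J(q_N)\le1$, we obtain

$$\mathbb E\big[2^{-\rho R}e^{2(1-\rho)\Sigma}\big]\le e,\qquad\Sigma=\sum_{i=0}^NJ(q_i).$$

The quantity $R$ does not depend on the order of the cases. By Jensen's inequality, we may thus replace $\Sigma$ by its average $\bar\Sigma$ over all orders. Markov's inequality then gives $2(1-\rho)\bar\Sigma\le(\rho R+x)\ln2$ with the stated probability. It remains to bound the loss by $O(\bar\Sigma\log N/N)$.

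Consider a cell of $s\ge1$ cases, with $f=s_1/s$. In a random order, for each $0\le j\le s$, exactly $j$ of its cases have been seen at an expected $(N+1)/(s+1)$ of the times $0,\dots,N$. Given the positions occupied by the cell, its table entry at such a time has mean

$$\bar q_j=\tfrac12+\big(f-\tfrac12\big)\frac j{j+2a}.$$

Take an instantiation of $A$ that extends that of the cell, and let $p=P(v=1|A)$. By convexity, its contribution to $\bar\Sigma$ is at least its probability times $(N+1)Y$, where

$$Y=\frac1{s+1}\sum_{j=0}^s\operatorname{He}(p,\bar q_j).$$

We claim that $\operatorname{He}(p,\hat q)=O(Y)$. Some $j\ge s/2$ has $\operatorname{He}(p,\bar q_j)\le2Y$. For this $j$, we have $|\bar q_j-\hat q|=O(|f-\frac12|/s)$. Since $\hat q(1-\hat q)\ge1/(2s+4)$, inequality (4) gives $\operatorname{He}(\bar q_j,\hat q)=O((f-\frac12)^2/s)$. By (4) and the triangle inequality,

$$\big(f-\tfrac12\big)^2=O\big(\operatorname{He}(\bar q_0,\bar q_s)\big)=O(sY).$$

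A further use of the triangle inequality proves the claim.

For instantiations of $\pi$ that do not occur, all $q_i$ and $\hat q$ equal $1/2$. Hence $J(\hat q)=O(\bar\Sigma/N)$.

Finally, $z\ln z-z+1=O(\log N)\,(\sqrt z-1)^2$ for $0\le z\le N+2$. Apply this to the ratios of true to estimated probabilities, and weight by the estimated ones. This bounds the loss by $O(\log N)J(\hat q)$. ∎

### C.3 Proof of Theorem 4.2

Let $B^*$ be an I-map with at most $d$ parents per variable, obeying the ordering if one is given. In each of its cells, $s\,h(s_1/s)$ is at most the negative log-likelihood under the true parameter. By Lemma A.1(5), or directly for MDL, every optimal $B_S$ satisfies

$$\operatorname{cost}(B_S)\le\operatorname{cost}(B^*)\le-\log P(D)+O(n\log N).\tag{5}$$

Let $A_v$ be the set of predecessors of $v$ in an ordering that $B_S$ obeys. The chain rule gives

$$\sum_vL^*(v,A_v)=-\log P(D),\qquad\sum_v\operatorname{loss}(v,A_v,\pi_v)=\operatorname{div}(P,\hat P).\tag{6}$$

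*Item 1.* Apply Lemma C.1 to all triples $(v,A,\pi)$, of which there are at most $n3^n$. Use $\rho=1/2$, $x=\log(n^23^n)$, and the value of $a$ that the measure assigns to $\pi$. Sum over the triples $(v,A_v,\pi_v)$, and use (5) and (6).

*Two facts about MDL.* First, an optimal parent-set costs no more than the empty one, which costs at most $N+\frac12\log N$. Thus $2^{|\pi_v|}\le2N+1$, a weak form of Bouckaert's bound. Put $\tau=\log n\log N$. There are $2^{O(\tau)}$ pairs $(v,\pi)$ with $|\pi|\le\max(d,\log(2N+1))$; call these *small*.

Second, the Krichevsky–Trofimov inequality states that $\ell_{1/2}(s_0,s_1)\le s\,h(s_1/s)+\frac12\log s+1$ [Willems et al., 1995]. Over $j\le2^{|\pi|}$ cells, the last two terms sum to at most $\frac j2\log(N/j)+j\le\frac j2\log N+1$. So, for the MDL cost,

$$L_{1/2}(v,\pi)\le\operatorname{cost}(v,\pi)+1.\tag{7}$$

*Item 3.* Here the sets $A_v$ are fixed. Apply Lemma C.1 to all small pairs with $\pi\subseteq A_v$, using $a=\rho=1/2$ and $x=O(\tau)$. Then use (5), (6) and (7).

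*Item 2.* The divergence per variable never exceeds $\log(N+2)$, so we may assume that $\tau\le N$. The quantity $L^*(v,\pi)$ is a sum of $N$ independent nonnegative terms $Y_i$ with $\mathbb E\,2^{Y_i/2}\le\sqrt2$. By Bernstein's inequality, with probability $1-O(1/n)$ all small pairs satisfy

$$|L^*(v,\pi)-NH(v|\pi)|=O(\sqrt{N\tau}).$$

Summing over the parent-sets of $B^*$ turns (5) into $\operatorname{cost}(B_S)\le NH(P)+O(n\sqrt{N\tau})$.

Now apply Lemma C.1 to all small pairs, with $A=\pi$, $a=\rho=1/2$ and $x=O(\tau)$. Together with (7), this gives

$$\frac N{C\log N}\sum_v\operatorname{loss}(v,\pi_v,\pi_v)\le\operatorname{cost}(B_S)-N\sum_vH(v|\pi_v)+O(n\sqrt{N\tau})\le-N\Delta(P,B_S)+O(n\sqrt{N\tau}).$$

Both $\Delta(P,B_S)$ and the total loss are nonnegative, and they add up to $\operatorname{div}(P,\hat P)$. So the divergence is $O(n\log N\sqrt{\tau/N})$. ∎

## Appendix D: Proof of Theorem 5.1

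*Item 1.* We may assume that $n\ge4$. Let $\rho=1-1/\log n$, so that $n\kappa^\rho\le2n^{1-\beta}$. Apply Lemma C.1 to every $v$ and $\pi\subseteq A_v$, with

$$x=\rho|\pi|\log(1/\kappa)+n\kappa^\rho\log e+2\log n.$$

Since $\sum_\pi\kappa^{\rho|\pi|}\le e^{n\kappa^\rho}$, the failure probabilities sum to $O(1/n)$. Moreover,

$$\rho R+x=\rho\big(\operatorname{cost}(v,\pi)-L^*(v,A_v)\big)+O(n^{1-\beta}+\log n).$$

Inequality (5) now holds with an extra term $dn\log n$ for the arcs of $B^*$. Summing over $v$ and using (6) gives the claim.

*Item 2.* Choose $\beta'$ with $\beta<\beta'<1-\sigma$. Then choose a small $\zeta>0$ with $-\beta'\log(\frac12-2\zeta)\le1-\sigma-\zeta$. Put $m=\lfloor\beta'\log n\rfloor$ and $k=\lfloor\zeta N/m\rfloor$. Let all variables be independent. The first $\lfloor n/2\rfloor$ are noise variables, each equal to 1 with probability $m/N$. The others are fair.

Fix a fair variable $v$. Except with probability $e^{-\Omega(N)}$, at least $(\frac12-\zeta)N$ cases have $v=1$. Inspect the noise variables in turn. Keep one if its support consists of $m$ such cases and is disjoint from the supports already kept. While fewer than $k$ are kept, the next is kept with probability at least

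$$\binom{\lceil(\frac12-2\zeta)N\rceil}m\Big(\frac mN\Big)^m\Big(1-\frac mN\Big)^N\ge\frac{(\frac12-2\zeta)^m}{3m}\ge\frac{n^{\sigma-1+\zeta}}{3m}.$$

By Chernoff's bound, $k$ variables are kept, except with probability $e^{-\Omega(N)}$. By Lemma A.1, as a parent-set of $v$ they cost at most

$$k\big(\beta\log n+O(\log m)\big)+N-km+O(\log N)\le(1-2b)N$$

for a constant $b>0$, because $\beta<\beta'$. The optimal parent-set $\pi$ of $v$ costs no more. In particular $|\pi|\le N/(\beta\log n)$, which leaves at most $2^{N/\beta}$ possibilities for $\pi$.

Call a cell of $\pi$ *skewed* if $s\ge2$ and $h(s_1/s)\le1-b$. Every other cell costs at least $(1-b)s$, so the skewed cells hold at least $bN$ cases. Let $I$ contain one case from each skewed cell, and let $I'$ contain their remaining cases. Then $|I'|\ge bN/2$, and every case in $I'$ repeats an instantiation of $\pi$ seen in $I$.

Now fix any $\pi$ and any disjoint sets $I$ and $I'$ with $|I'|\ge bN/2$, and condition on the cases in $I$. If their instantiations have total probability at most $\xi$, then the repetition just described has probability at most $\xi^{bN/2}$. For a small constant $\xi>0$, we have $2^{N/\beta}3^N\xi^{bN/2}\le2^{-N}$. So, with high probability, the skewed cells of every fair variable have instantiations of total probability above $\xi$.

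On these instantiations, the estimate (1) is bounded away from the true conditional probability $1/2$. Each fair variable therefore contributes a positive constant to the divergence in (6). All other contributions are nonnegative. ∎
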